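# Reading many regressions from one conditional distribution estimate: the price of coherence

Claude

*Autonomous unpublished manuscript*

**Abstract** An estimate of the conditional distribution of $Y$ given $X$ supplies an estimate of $\mathsf E[\phi(Y)\mid X]$ for every function $\phi$. For an iid sample, we find how much mean square error must be added, in the worst case, when these estimates replace a smoother tuned separately for each $\phi$. For a convex, symmetric class of uniformly bounded continuous functions on a compact metric space, not all of constant sign, this price is $\sup_\gamma\min\{\gamma^2,\mathrm{fat}(\gamma)/n\}$ up to a factor $\log n$, whenever that quantity exceeds a constant multiple of $1/n$. Here fat is the fat-shattering dimension of the class. For bounded conditional densities on $[0,1]$ with Hölder smoothness $\beta>0$ in $y$, and functions $\phi$ of smoothness $t\ge0$, the price has exact order
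$$n^{-(2t+2\beta)/(2\beta+1)}+n^{-(2t+2\beta+1)/(2t+2\beta+2)}.$$
One density estimator attains this order, given only bounds on the density, on $\beta$ and on $t$. It also satisfies oracle inequalities for the density, for its moments and, when the density is bounded below, for its quantiles.

## 1 Introduction

This paper is about what can be read from a single estimate of the conditional distribution of $Y$ given $X$. Each bounded function $\phi$, which we call a *summary*, defines a regression function $r_\phi(x)=\mathsf E[\phi(Y)\mid X=x]$. It can be estimated by smoothing $\phi(Y_j)$ against $X_j$, with a bandwidth chosen for that purpose. It can also be estimated by integrating $\phi$ against the estimated distribution. The second route gives answers which agree with one another. We ask whether it can be as accurate as the first for every $\phi$.

The question is prompted by Hyndman, Bashtannyk and Grunwald (1996), who estimated the density of Melbourne's daily maximum temperature given that of the day before. They observed that the mean of the kernel estimator is a Nadaraya–Watson smoother, tied to the bandwidth of the density. They therefore shifted the estimator so that its mean became a better smoother with a bandwidth of its own. The same treatment could be demanded for the chance of a very hot day, for expected cooling costs, or for any other summary. But these regressions cannot all be tuned independently. If two of them are rough and their sum is smooth, the two estimation errors must cancel. We show that the demand can be met for a whole class of summaries up to an additive term in the mean square error, and we determine that term. We call it the *price of coherence*.

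The theory of conditional density estimation has mostly concerned the error in the density or distribution itself; see Efromovich (2007), Bertin et al. (2016), Bilodeau et al. (2023) and Kunkel et al. (2026). Such bounds do not improve when one summary happens to have a simple regression. Izbicki and Lee (2017) fit a separate regression for each member of a basis, which does not exploit simple linear combinations. The plug-in property of Bickel and Ritov (2003) is a close relative of our question, but concerns functionals which are all estimable at rate $n^{-1/2}$. Omniprediction (Gopalan et al., 2022, 2024; Kim et al., 2026) seeks one forecast for many losses. The excess losses in those papers are of order $n^{-1/2}$ at best, which exceeds the whole risk of many smoothers.

The closest earlier result is due to Chernov and Vovk (2009). Using defensive forecasting (Vovk et al., 2005), they showed that one forecaster can compete under finitely many mixable proper losses, at a cost logarithmic in their number. Both of our estimators are built on their method. Applied to a net in the supremum norm, it already gives the upper bound for the Hölder example of Section 3. Further ideas are needed for general classes, for the exact rate with smooth densities, and for the lower bounds.

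The price is defined in Section 2 and characterized for general classes in Section 3. In Section 4 we find its exact order for smooth conditional densities. Section 5 treats moments and quantiles, and the proofs are in Section 6. The estimators are theoretical constructions, and we make no claim that they are practical to compute.

## 2 Plug-in estimation of regression functions

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be iid, with $n\ge4$. The covariate has law $\mu$ on a standard Borel space, and $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L_2(\mu)$. For a measure or density $p$ we write $p\phi$ for the integral of $\phi$. Thus $r_\phi(x)=P_x\phi$, where $P_x$ is the conditional law of $Y$. An estimator $\hat P$ gives
$$\hat r_\phi(x)=\hat P_x\phi,\qquad \mathrm{MSE}(\phi)=\mathsf E\|\hat r_\phi-r_\phi\|^2 .$$
A family of estimates $\hat r_\phi$ is *coherent* if it is linear in $\phi$. Our lower bounds apply to all coherent families, including those given by signed measures. Our upper bounds are attained by probability measures. The summary is always fixed, not chosen from the data.

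To describe direct smoothing, define a *library* to be a countable set of measurable functions with lengths $\ell\ge1$ satisfying $\sum e^{-\ell}\le1$. Let $\mathcal G$ be a library of functions of $x$ with values in $[-1,1]$. For a response bounded by $v\le1$, with regression function $r$, penalized least squares has risk at most an absolute constant times
$$\mathcal R(r,v)=\inf_{g\in\mathcal G}\{\|g-r\|^2+v^2\ell(g)/n\}\tag{1}$$
(Barron, 1991, after clipping and rescaling). A library may contain discretized splines, additive models and neural networks together.

Let $|\cdot|_{C^s}$ be the Hölder norm of order $s$, with $|\cdot|_{C^0}=|\cdot|_\infty$. For $X\in[0,1]^d$, the familiar risk bound for a smoother with the best bandwidth is of order
$$\omega_s(r,v)=|r|_{C^s}^{2d/(2s+d)}\,(v^2/n)^{2s/(2s+d)} .\tag{2}$$
Lemma 1 gives one library for which (1) is at most $C\{\omega_s(r,v)+n^{-1}\log n\}$ for every $s>0$.

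Fix $s>0$, a constant $A\ge1$ and a class $\Phi$ of summaries bounded by 1. The price of coherence is the infimum of those $\rho$ for which some coherent estimator satisfies
$$\mathrm{MSE}(\phi)\le A\,\omega_s(r_\phi,v)+\rho\quad\text{for all }\phi\in\Phi\text{ and all distributions in the model.}\tag{3}$$
We take $v=1$ in Section 3 and $v=|\phi|_\infty$ in Section 4. Without coherence, $\rho$ of order $n^{-1}\log n$ suffices once $A$ is large. The letters $c$ and $C$ denote positive constants which do not depend on $n$.

## 3 General classes of summaries

Let $Y$ take values in a compact metric space, and let $\Phi$ be a class of continuous functions bounded by 1. Nothing is assumed about $P_x$. Let $H(\gamma)$ be the logarithm of the largest number of members of $\Phi$ which are more than $\gamma$ apart in $L_2$ of some finitely supported probability measure.

### An estimator with regressions specified by a smoother

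Take any regression method and any $\gamma$ with $H(\gamma)<\infty$. Put $k=\lfloor n/4\rfloor$. Let $\tilde r_\phi$ be the method's estimate of $r_\phi$ from observations $3k+1,\dots,4k$, clipped to $[-1,1]$.

The empirical $L_2$ distance on $Y_{2k+1},\dots,Y_{3k}$ is called the reference distance. Run through a countable, uniformly dense subset $\Phi_0$ of $\Phi$, keeping each function which is more than $\gamma$ from those already kept. This gives a $\gamma$-net $\mathcal N$ of $\Phi$ with at most $e^{H(\gamma)}$ members. Let $\Psi$ consist of the differences between members of $\Phi_0$ which are at most $2\gamma$ apart.

We forecast $Y_1,\dots,Y_k$ in turn by laws $p_1,\dots,p_k$. For $\phi\in\mathcal N$ put
$$e_\phi(x,p,y)=\exp[h\{\phi(y)-p\phi\}-h^2/2],\qquad h=\tilde r_\phi(x)-p\phi .$$
Let $G_i(x,p,y)$ be the average of these functions with weights proportional to $\prod_{j<i}e_\phi(X_j,p_j,Y_j)$. Let $U_i$ be the unordered collection $X_i,\dots,X_{2k}$. For a family of laws $Q=(Q_x)_{x\in U_i}$ put
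$$\Omega_i(Q)=\sup_{\psi\in\Psi}\ \operatorname{ave}_{x\in U_i}(Q_x\psi)^2,$$
where averages count multiplicities. Choose $Q^i$ so that, for every family $Q$,
$$\operatorname{ave}_{x\in U_i}\int\log G_i(x,Q^i_x,y)\,Q_x(dy)+\Omega_i(Q^i)\le\Omega_i(Q),\tag{4}$$
and set $p_i=Q^i_{X_i}$. The penalty $\Omega_i$ makes the net, which was built from observed responses, serve for the forecasts too.

Finally, let $p_i^x$ be the $i$th forecast when the procedure is rerun with $X_i$ replaced by $x$. The estimator is $\hat P_x=k^{-1}\sum_{i\le k}p_i^x$.

### Mean square error and convergence

**Theorem 1** *Suppose the regression method has a risk bound $\mathsf E\|\tilde r_\phi-r_\phi\|^2\le\mathcal E(\phi)$ which is stable, in the sense that for some $\Lambda\ge1$*
$$\mathcal E(\phi')\le\Lambda\big[\mathcal E(\phi)+\mathsf E\{\phi(Y)-\phi'(Y)\}^2\big]\qquad(\phi,\phi'\in\Phi).$$
*Then, with an absolute constant $C$,*
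$$\mathrm{MSE}(\phi)\le C\Lambda\{\mathcal E(\phi)+\gamma^2+H(\gamma)/n\}\qquad(\phi\in\Phi).$$

The bound $\mathcal E$ may depend on the unknown distribution, since the estimator does not use it.

To see whether the extra terms are needed, recall the fat-shattering dimension (Alon et al., 1997). This is the largest number $\mathrm{fat}(\gamma)$ of points $y_l$, with levels $z_l$, such that for all signs $\sigma_l$ some $\phi\in\Phi$ has $\sigma_l\{\phi(y_l)-z_l\}\ge\gamma$ for every $l$. Put
$$\pi_n(\Phi)=\sup_{\gamma>0}\min\{\gamma^2,\mathrm{fat}(\gamma)/n\}.$$

**Theorem 2** *Suppose also that $\Phi$ is convex and symmetric and contains a function taking both signs. Let $X\in[0,1]^d$ and $v=1$. Constants may depend on $\Phi$, $s$ and $d$.*

*(a) One estimator, depending on neither $s$ nor $\mu$, satisfies (3) with $A=C$ and $\rho=C\pi_n(\Phi)\log n$.*

*(b) For every $A$ there is $c>0$ such that, whenever $n\pi_n(\Phi)\ge1/c$, no coherent estimator satisfies (3) with $\rho=c\pi_n(\Phi)$. This holds even if $\mu$ is known to be uniform.*

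*(c) If $\mathrm{fat}(\gamma)\asymp\gamma^{-\alpha}$ as $\gamma\to0$, with $\alpha>0$, the logarithm in (a) can be dropped. The price then has exact order $n^{-2/(2+\alpha)}$.*

Thus, up to a logarithm, the order of the price is a property of the summaries alone. It involves neither $s$ nor $d$.

### Some special cases

1. For the unit ball of $C^t$ on $[0,1]^{d'}$, with $t>0$, we have $\alpha=d'/t$ and the price has order $n^{-2t/(2t+d')}$.
2. For continuous functions on $[0,1]$ with total variation at most 1, it has order $n^{-2/3}$. With one covariate, this exceeds the risk $n^{-4/5}$ of an ordinary second order smoother.
3. For a response in the unit ball of a separable infinite-dimensional Hilbert space (with the weak topology), and linear summaries of norm at most 1, it has order $n^{-1/2}$.
4. If $\mathrm{fat}(\gamma)=\infty$ for some $\gamma$, the price does not tend to zero.

## 4 Smooth conditional densities

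Now let $Y\in[0,1]$ have a conditional density satisfying
$$b\le f(y\mid x)\le B,\qquad |f(\cdot\mid x)|_{C^\beta}\le L\quad\text{for all }x,\tag{5}$$
where $0\le b\le\frac12$, $B,L\ge2$ and $\beta>0$. No smoothness in $x$ is assumed. Let $\Phi_t=\{\phi:|\phi|_{C^t}\le1\}$; for $t=0$ this is the class of all measurable functions bounded by 1. Put
$$\pi_n(t,\beta)=n^{-(2t+2\beta)/(2\beta+1)}+n^{-(2t+2\beta+1)/(2t+2\beta+2)} .\tag{6}$$

### A modified estimator

The estimator uses $b$, $B$ and an integer $M\ge\max(t,\beta)$. Besides $\mathcal G$, it uses a library $\mathcal Q$ of candidate densities $q(x,y)\in[0,B]$ and a library $\mathcal M$ of functions $\psi(x,y)\in[-1,1]$.

Let $\mathcal D$ be the set of histogram densities on $2^n$ equal bins with values in $[b,B]$. A bar denotes averaging over these bins, and $|\cdot|_2$ is the norm of $L_2[0,1]$. Let $V_j$ be the space of piecewise polynomials of degree less than $M$ on $2^j$ equal intervals, with orthogonal projection $\Pi_j$, and put $V_{-1}=\{0\}$. Let $\mathcal U_j$ be a $\frac12$-net of the unit ball of $(V_j,|\cdot|_\infty)$ with at most $5^{M2^j}$ members.

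A *bet* against a forecast $p\in\mathcal D$ is a function $e(x,p,y)$ of one of the forms
$$\log e=h\{\bar u(y)-pu\}-h^2/2,\qquad |u|_\infty\le1,\tag{7}$$
$$\log e=\eta\{\bar w(y)-pw-|w|_2^2/2\}.\tag{8}$$
The constant $\eta\le1/(2B)$ is small enough that $2\eta|w|_\infty\le1$ for each $w$ below. We use four families of bets.

1. Form (8) with $w=q(x,\cdot)-p$ and weight $e^{-\ell(q)}$, for $q\in\mathcal Q$.
2. Form (8) with $w=\Pi_jp-p$ and weight $1/(n+1)$, for $0\le j\le n$.
3. Form (7) with $u=\psi(x,\cdot)$, $h=-pu$ and weight $e^{-\ell(\psi)}$, for $\psi\in\mathcal M$.
4. Form (7) with $h=\lambda\{g(x)-p\zeta\}$, where $g$, $\lambda$, $u$ and $\zeta$ are weighted independently:
   - $g\in\mathcal G$ has weight $e^{-\ell(g)}$, and $\lambda$ is uniform on $\{1/n,2/n,\dots,n\}$;
   - $u$ is uniform on $\mathcal U_j$, with $j$ uniform on $\{0,\dots,n\}$;
   - $\zeta\in V_J$, with $J$ uniform on $\{0,\dots,n\}$. Its components in $V_j\ominus V_{j-1}$ are independent centred Gaussian vectors with variance $2^{k_j}$ per orthonormal coordinate. The $k_j\in\mathbb Z$ are independent, with probabilities $2^{-|k_j|}/3$.

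Let $\theta$ record all the choices which define a bet. Multiplying each family's weights by $\frac14$ gives a measure $\nu_0$ of mass at most 1. Put $W_0=1$ and, for $i=1,\dots,n$, choose $p_i(\cdot\mid x)\in\mathcal D$ so that
$$\iint W_{i-1}(\theta)\,e_\theta\{x,p_i(\cdot\mid x),y\}\,\nu_0(d\theta)\,p'(y)\,dy\le\int W_{i-1}\,d\nu_0\quad\text{for all }p'\in\mathcal D.\tag{9}$$
Then set $W_i(\theta)=W_{i-1}(\theta)\,e_\theta\{X_i,p_i(\cdot\mid X_i),Y_i\}$. The estimator is $\hat f=n^{-1}\sum_ip_i$.

The second family makes the forecasts inherit the unknown smoothness $\beta$. In the fourth, the summary plays two separate roles: $\zeta$ sets the stake and $u$ is the quantity bet on. These roles produce the two terms of (6).

### Mean square error and convergence

**Theorem 3** *Assume (5), with $0<\beta\le M$ and $0\le t\le M$. For any covariate distribution and any libraries, the following hold with $C$ depending only on $t,\beta,B,L,M$.*

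*(a) The integrated mean square error satisfies*
$$\mathsf E\iint(\hat f-f)^2\,dy\,d\mu\le\inf_{q\in\mathcal Q}\Big\{\iint(q-f)^2\,dy\,d\mu+C\ell(q)/n\Big\}.$$

*(b) For every $\phi\in\Phi_t$,*
$$\mathrm{MSE}(\phi)\le\inf_{g\in\mathcal G}\{2\|g-r_\phi\|^2+C|\phi|_\infty^2\ell(g)/n\}+C\pi_n(t,\beta).$$

*(c) For $\psi\in\mathcal M$, put $r_\psi(x)=P_x\psi(x,\cdot)$ and define $\hat r_\psi$ likewise. Then*
$$\mathsf E\|\hat r_\psi-r_\psi\|^2\le\|r_\psi\|^2+C\ell(\psi)/n .$$

**Theorem 4** *Consider the model (5), with $X\in[0,1]^d$, $\Phi=\Phi_t$, $v=|\phi|_\infty$ and any $s>0$. With the library of Lemma 1, $\hat f$ satisfies (3) with $A=C$ and $\rho=C\pi_n(t,\beta)$. Conversely, for every $A$ there is $c>0$ such that, for large $n$, no coherent estimator satisfies (3) with $\rho=c\pi_n(t,\beta)$. This holds even if $\mu$ is known to be uniform.*

Theorem 4 places no demand on the accuracy of the density estimate. The conflict is among the summaries themselves, and Theorem 3 shows that estimating the density well adds nothing to its order.

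For most values of $t$ the result can be put as a threshold. Define
$$s^*=\beta d\quad\text{if }t=0,\qquad s^*=(t+\beta+\tfrac12)d\quad\text{if }2t(2t+2\beta+1)\ge1 .$$
The second case includes all $t\ge\frac12$. Call a sequence of estimators *optimal at $s$* if $\mathrm{MSE}(\phi)=O(n^{-2s/(2s+d)})$, uniformly over $f$ satisfying (5) and $\phi\in\Phi_t$ with $|r_\phi|_{C^s}\le1$.

**Corollary 1** *In either case, let $\mu$ be uniform. Then $\hat f$ is optimal at every $s\le s^*$. If a coherent estimator is optimal at some $s>s^*$, its worst MSE over the cases with $r_\phi\equiv0$ is at least $cn^{-2s/(2s+d)}$ for large $n$. Hence no coherent estimator is optimal at two values above $s^*$.*

A projection smoother with a fixed number of terms is coherent, and can be made optimal at any one $s$. It is adaptation which fails above $s^*$. For the remaining small positive $t$, Theorem 4 gives the price, but we have not located the threshold.

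### A special case

Take $d=1$ and $\beta=2$. For all bounded summaries the price is $n^{-4/5}$ and $s^*=2$. For Lipschitz summaries it is $n^{-7/8}$ and $s^*=7/2$, compared with a price of $n^{-2/3}$ when no density is assumed. If $f$ also happens to have bounded second derivatives in $(x,y)$, the same estimator has the integrated mean square error $O(n^{-2/3})$ found by Hyndman et al. (1996). For this, form $\mathcal Q$ from the two-variable library of Lemma 1 by taking positive parts and multiplying by $B$.

## 5 Conditional moments and quantiles

Summaries which are listed in advance escape the price. Let $\mathcal M$ contain the functions
$$\tfrac12\{y^k-g(x)\}\quad(k\ge1)\qquad\text{and}\qquad 1\{y\le g(x)\}-i/n\quad(1\le i\le n),$$
for $g\in\mathcal G$. Give them lengths $\ell(g)+\log(4k^2)$ and $\ell(g)+\log(2n)$ respectively.

**Corollary 2** *Under (5), for every $k\ge1$,*
$$\mathrm{MSE}(y^k)\le\inf_g\big[\|g-r_{y^k}\|^2+C\{\ell(g)+\log k\}/n\big].$$
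*If $b>0$, the conditional $\tau$-quantiles $y_\tau$ of $f$ and $\hat y_\tau$ of $\hat f$ satisfy, for every $\tau\in(0,1)$,*
$$\mathsf E\|\hat y_\tau-y_\tau\|^2\le Cb^{-2}\inf_g\big[\|g-y_\tau\|^2+\{\ell(g)+\log n\}/n\big].$$

So each moment and each quantile curve adapts to its own smoothness. The quantile curves do not cross, since they come from one density. Modes and highest density regions are not covered by these results.

## 6 Derivations

**Lemma 1** *There is a library on $[0,1]^d$ such that $\mathcal R(r,v)\le C\{\omega_s(r,v)+n^{-1}\log n\}$ for all $\mu$, all $s>0$ and all $|r|_\infty\le v\le1$. The constant depends only on $s$ and $d$.*

*Proof:* A description begins with three integers: $i$, a degree and a depth $J$. For each $j\le J$ and each dyadic cube of side $2^{-j}$, it then lists the coefficients of a polynomial in the cube's rescaled coordinates, as integer multiples of $2^{j-J-i}$. It describes the sum of these pieces, clipped to $[-1,1]$. Charging $1+2\log(2+|z|)$ for each integer $z$ gives a library.

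If $\omega_s\ge1$, use $g=0$. Otherwise take $\epsilon=2^{-i}$ with $\epsilon^2\asymp\max(\omega_s,1/n)$, and the least $J\ge0$ with $|r|_{C^s}2^{-Js}\le\epsilon$. Let $T_j$ be the piecewise Taylor approximation to $r$ at level $j$, with $T_{-1}=0$. The coefficients of $T_j-T_{j-1}$ are $O(\epsilon2^{(J-j)s})$. Rounding them gives $|g-r|_\infty\le C\epsilon$ and
$$\ell(g)\le C\log n+C\sum_{j\le J}2^{jd}(1+J-j)\le C\{\log n+(|r|_{C^s}/\epsilon)^{d/s}\}.$$
The result follows because $\omega_s^{1+d/(2s)}=|r|_{C^s}^{d/s}v^2/n$. □

We also need the following known results.

**Lemma 2** (Fan, 1972) *Let $K$ be a nonempty compact convex subset of a Hausdorff topological vector space. Let $F:K\times K\to\mathbb R$ be lower semicontinuous in its first argument and concave in its second, with $F(p,p)\le0$. Then some $p$ has $F(p,p')\le0$ for all $p'$.*

**Lemma 3** (Mendelson and Vershynin, 2003; Rudelson and Vershynin, 2006) *For a class bounded by 1 and $0<\gamma<1$, $H(\gamma)\le C\,\mathrm{fat}(c\gamma)\log(2/\gamma)$ with absolute constants. If $\mathrm{fat}(\gamma)=O(\gamma^{-\alpha})$ with $\alpha>0$, then $H(\gamma)=O(\gamma^{-\alpha})$.*

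In both uses of Lemma 2, the solutions form a compact metrizable set whose graph is Borel in the data. They can therefore be chosen measurably (Brown and Purves, 1973). We repeatedly use the identity
$$hD-\tfrac12h^2=\tfrac12\{D^2-(h-D)^2\}\tag{10}$$
and its inner product version.

### Proof of Theorem 1

Hoeffding's lemma gives $\int e_\phi(x,p,y)\,p(dy)\le1$. Hence $\int\log G_i(x,p,y)\,p(dy)\le0$ by Jensen's inequality. Also, $\Omega_i$ is convex and weakly lower semicontinuous. So Lemma 2 gives a solution of (4).

We first bound $\Gamma=\mathsf E\sup_{\psi\in\Psi}k^{-1}\sum_{j\le k}\psi(Y_j)^2$ by symmetrization. Condition on the unordered pairs $\{Y_j,Y_{2k+j}\}$, $j\le k$. A maximal $\gamma$-separated set for the pooled sample yields at most $e^{2H(\gamma)}$ differences $\psi^*$. Every $\psi\in\Psi$ is within $3\gamma$ of one of these in the empirical norms of both halves.

For such a $\psi^*$, put $a_j=\psi^*(Y_j)^2$, $a_j'=\psi^*(Y_{2k+j})^2$ and
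$$Z=\sum(a_j-3a_j')=2\sum(a_j-a_j')-\sum(a_j+a_j').$$
The differences have independent symmetric signs, and $(a_j-a_j')^2\le4(a_j+a_j')$. Thus $\mathsf Ee^{Z/8}\le1$ and $\mathsf E\max Z\le16H(\gamma)$. The $\psi^*$ attached to a member of $\Psi$ has reference norm at most $5\gamma$. Therefore
$$\Gamma\le2(3\gamma)^2+6(5\gamma)^2+32H(\gamma)/k.\tag{11}$$
Since $U_i$ has at least $k$ members, Jensen's inequality gives $\mathsf E\,\Omega_i(P)\le2\Gamma$.

Now condition on observations $2k+1,\dots,4k$, on the pairs before the $i$th, and on $U_i$. This fixes $G_i$ and $Q^i$, while $X_i$ is uniform on $U_i$ and $Y_i\sim P_{X_i}$. Taking $Q=P$ in (4) gives
$$\mathsf E\log G_i(X_i,p_i,Y_i)+\mathsf E\,\Omega_i(Q^i)\le2\Gamma .$$

Fix $\phi$, and let $\phi^*$ be its nearest member of $\mathcal N$. By telescoping,
$$\sum_{i\le k}\log G_i(X_i,p_i,Y_i)\ge\sum_{i\le k}\log e_{\phi^*}(X_i,p_i,Y_i)-H(\gamma).$$
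Write $D_i=P_{X_i}-p_i$. By (10), the $i$th term on the right has expectation
$$\tfrac12\mathsf E(D_i\phi^*)^2-\tfrac12\mathsf E\|\tilde r_{\phi^*}-r_{\phi^*}\|^2 .$$
The function $\phi^*$ depends only on the reference block, and $\psi=\phi-\phi^*$ is a uniform limit of members of $\Psi$. Stability therefore bounds $\mathsf E\|\tilde r_{\phi^*}-r_{\phi^*}\|^2$ by $\Lambda\{\mathcal E(\phi)+\Gamma\}$. Hence
$$\frac1k\sum_{i\le k}\big\{\tfrac12\mathsf E(D_i\phi^*)^2+\mathsf E\,\Omega_i(Q^i)\big\}\le\tfrac12\Lambda\{\mathcal E(\phi)+\Gamma\}+2\Gamma+H(\gamma)/k.\tag{12}$$

Next, $D_i\phi=D_i\phi^*+P_{X_i}\psi-p_i\psi$. The last two terms have mean squares at most $2\Gamma$ and $\mathsf E\,\Omega_i(Q^i)$. Since $p_i^x$ does not involve $(X_i,Y_i)$, convexity gives $\mathrm{MSE}(\phi)\le k^{-1}\sum_i\mathsf E(D_i\phi)^2$. The theorem follows from (11) and (12). □

### Proof of Theorem 3

Every bet satisfies $\int e(x,p,y)p(y)\,dy\le1$. For (7) this is Hoeffding's lemma. For (8) use $e^z\le1+z+z^2$ on $[-1,1]$ and $\eta^2p(\bar w^2)\le\eta|w|_2^2/2$. The bets are uniformly bounded and continuous in $p$, so Lemma 2 gives a solution of (9).

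The bets are constant on bins and $\bar f(\cdot\mid x)\in\mathcal D$. Hence (9) implies $\mathsf E\int W_n\,d\nu_0\le1$. Write $\mathsf A$ for expectation followed by averaging over $i\le n$, and abbreviate
$$p=p_i(\cdot\mid X_i),\qquad \bar f=\bar f(\cdot\mid X_i),\qquad D=\bar f-p.$$
For any non-random probability measure $\nu$, Jensen's inequality gives $\int\log W_n\,d\nu\le\mathrm{KL}(\nu,\nu_0)+\log\int W_n\,d\nu_0$, where KL is the Kullback–Leibler divergence. Thus
$$\mathsf A\int\log e_\theta\,\nu(d\theta)\le\mathrm{KL}(\nu,\nu_0)/n.\tag{13}$$
Given the past and $X_i$, the means of (7) and (8) are $h\,Du-h^2/2$ and $\eta(Dw-|w|_2^2/2)$.

We have $|f-\bar f|_\infty\le C/n$, so exchanging $f$ and $\bar f$ changes the squared errors below by $O(1/n)$. By convexity it is enough to bound averages of squared errors in $D$. Applying (13) and (10) to single bets from the first and third families proves (a) and (c). We prove (b) in four steps.

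*Step 1: truncation.* Put $\kappa=t+\beta$. Let $I$ and $J$ be the largest integers with $2^I\le n^{1/(2\kappa+2)}$ and $2^J\le n^{1/(2\beta+1)}$. The two terms of $\pi_n=\pi_n(t,\beta)$ have orders $2^{-2J\kappa}$ and $\varepsilon=2^I/n$.

The projections $\Pi_j$ are uniformly bounded in the supremum norm. So Taylor's theorem gives $|\phi-\Pi_j\phi|_\infty\le C2^{-jt}$ and $|f-\Pi_jf|_\infty\le C2^{-j\beta}$. For $j\le J$, the second family and (10) give
$$\mathsf A|D-\Pi_jD|_2^2\le\mathsf A|\bar f-\Pi_j\bar f|_2^2+Cn^{-1}\log n\le C2^{-2j\beta}.$$
Let a superscript $(j)$ denote the component in $V_j\ominus V_{j-1}$, and put $\phi_J=\Pi_J\phi$. It follows that, for $j\le J$,
$$\mathsf A|p^{(j)}|_2^2\le C2^{-2j\beta},\qquad|\phi^{(j)}|_\infty\le C2^{-jt}.\tag{14}$$
Since $\phi-\phi_J$ is orthogonal to $V_J$, it also follows that
$$\mathsf A\{D(\phi-\phi_J)\}^2+\mathsf A\{\bar f(\phi-\phi_J)\}^2\le C\pi_n.\tag{15}$$

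*Step 2: the stake.* We use a Gaussian perturbation, a standard device in bounds of the form (13) (see Catoni and Giulini, 2017). Let $\zeta\in V_J$ have independent Gaussian components with means $\phi^{(j)}$ and variances $\tau_j^2$ per coordinate. Choose these and the prior variances $\sigma_j^2=2^{k_j}$ so that
$$\sigma_j^2\asymp2^{-j(2t+1)},\quad\tau_j^2=2^{-(2\kappa+2)(I-j)}\sigma_j^2\qquad(j\le I),$$
$$\tau_j^2=\sigma_j^2\asymp2^{-2jt-I+\kappa(j-I)}\qquad(j>I).$$
Level $j$ contributes at most $|\phi^{(j)}|_2^2/(2\sigma_j^2)+M2^j\log(\sigma_j/\tau_j)$ to the divergence. By (14), it contributes at most $Cn\tau_j^22^{-2j\beta}$ to $n\,\mathsf A\,\mathsf{Var}_\zeta(p\zeta)$.

Both contributions are $O\{2^j(1+I-j)\}$ for $j\le I$, and $O(2^{I-\kappa(j-I)})$ for $j>I$. Fixing $J$ and the $k_j$ adds $O(\log^2n)$ to the divergence. As $\kappa>0$, the divergence for $\zeta$ is at most $Cn\varepsilon$, and $\mathsf A\,\mathsf{Var}_\zeta(p\zeta)\le C\varepsilon$.

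*Step 3: the quantity bet on.* Fix $g\in\mathcal G$ and put
$$Z=g(X_i)-p\phi_J,\qquad S=\mathsf AZ^2+C\varepsilon,\qquad N_j=\{\ell(g)+2^j\}/n+\varepsilon .$$
Apply (13) to the fourth family, with $\zeta$ as in Step 2 and with $g$, $\lambda$ and $u\in\mathcal U_j$ fixed. This gives
$$\lambda\,\mathsf A(Z\,Du)-\tfrac12\lambda^2S\le CN_j\qquad(j\le J).$$
Here $1/n\le S\le C$ and $N_j\ge1/n$. If $N_j\le1$, some permitted $\lambda$ is within a constant factor of $(N_j/S)^{1/2}$, so $\mathsf A(Z\,Du)\le C(SN_j)^{1/2}$. If $N_j>1$, the same bound follows from $|Du|\le2$. The left side is linear in $u$ and $\mathcal U_j$ is a $\frac12$-net. Therefore
$$\mathsf A(Z\,Du)\le C|u|_\infty(SN_j)^{1/2}\qquad(u\in V_j,\ j\le J).\tag{16}$$

*Step 4: summing over levels.* Let $v=|\phi|_\infty$, and let $j_0$ be the largest $j\le J$ with $2^{-jt}\ge v$. Then $\sum_{j_0<j\le J}2^{-jt}\le Cv$; the sum is empty if $t=0$. Apply (16) to each term of $\phi_J=\Pi_{j_0}\phi+\sum_{j_0<j\le J}\phi^{(j)}$. We obtain
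$$\mathsf A(Z\,D\phi_J)\le CS^{1/2}\Big[v\{\ell(g)/n\}^{1/2}+\varepsilon^{1/2}+n^{-1/2}\sum_{j\le J}2^{j(1/2-t)}\Big].$$
The last term in the brackets is $O(2^{-J\kappa})$ if $t<\frac12$, and $O(n^{-1/2}\log n)$ otherwise. In both cases it is $O(\pi_n^{1/2})$. Hence
$$\mathsf A(Z\,D\phi_J)-\tfrac12\mathsf AZ^2\le C\{v^2\ell(g)/n+\pi_n\}.$$
Since $Z-D\phi_J=g(X_i)-\bar f\phi_J$, identity (10) gives
$$\mathsf A(D\phi_J)^2\le\mathsf A\{g(X_i)-\bar f\phi_J\}^2+C\{v^2\ell(g)/n+\pi_n\}.$$
Part (b) follows from (15), using $(x+y)^2\le\sqrt2\,x^2+Cy^2$ twice. □

### Proof of Corollary 2

The bound for moments is Theorem 3(c). For quantiles, take $\psi=1\{y\le g(x)\}-i/n$ with $|i/n-\tau|\le1/n$, and put $g_+=\max(g,0)$. Since $\hat f\ge b$ and $f\le B$,
$$b|\hat y_\tau-g_+|\le|\hat r_\psi|+1/n,\qquad|r_\psi|\le B|g_+-y_\tau|+1/n .$$
Now use Theorem 3(c) and $|g_+-y_\tau|\le|g-y_\tau|$. □

### Two lower bounds

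Let $\mu$ be uniform on $[0,1]^d$. Take a smooth function $\chi$ supported inside the unit cube, with $0\le\chi\le1$ and $\int\chi^2=\frac12$. For $m$ a $d$th power, let $\chi_1,\dots,\chi_m$ be its copies on $m$ equal subcubes, so that $\|\chi_l\|^2=1/(2m)$. Put
$$\mathcal C(m,a)=\Big\{a\sum_l\sigma_l\chi_l:\ \sigma\in\{-1,1\}^m\Big\}.$$
Its members have squared norm $a^2/2$ and $|r|_{C^s}\le Cam^{s/d}$.

We say an estimator *resolves $\mathcal C(m,a)$ at size $v$* if $\mathrm{MSE}(\phi)\le a^2/8$ whenever $\phi\in\Phi$, $|\phi|_\infty\le v$ and $r_\phi\in\mathcal C(m,a)$. Let $R_0$ be its supremal MSE over distributions in the model and $\phi\in\Phi$ with $r_\phi\equiv0$. We may assume $R_0<\infty$.

**Lemma 4** *Let the model allow each $P_x$ to range over a convex set $\mathcal P$, and let $\Phi$ be convex, symmetric and bounded by 1. Suppose $p_\pm\phi_0=\pm\Delta$ for some $p_\pm\in\mathcal P$, $\phi_0\in\Phi$ and $\Delta>0$. Suppose also that the integrals of members of $\Phi$ against some $3m$ laws in $\mathcal P$ attain every vector in $[-\gamma,\gamma]^{3m}$. If $(m/n)^{1/2}\le a\le\Delta\gamma/24$ and a coherent estimator resolves $\mathcal C(m,a)$ at size 1, then $R_0\ge c\Delta^2m/n$, with $c$ absolute.*

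*Proof:* Split the $3m$ laws into three groups of size $m$. We claim that, on one group, every vector $\gamma\sigma/3$ is attained by some $\phi\in\Phi$ with $p_\pm\phi=0$. Otherwise choose an unattained sign vector $\sigma^j$ for each group $j$. Take $\phi^j\in\Phi$ with values $\gamma\sigma^j$ on group $j$ and zero on the other two. Some combination $\sum c_j\phi^j$ with $\sum|c_j|=1$ vanishes against $p_\pm$. One coefficient has $|c_j|\ge\frac13$, and dividing the combination by $3c_j$ gives a contradiction.

After rescaling, we thus have $p_1,\dots,p_m\in\mathcal P$ and $\phi_\sigma\in\Phi$ with $p_\pm\phi_\sigma=0$ and $p_l\phi_\sigma=8a\sigma_l/\Delta$.

Put $\delta=(\Delta/8)(m/n)^{1/2}$. For $\theta\in[-1,1]^m$ and $x$ in the $l$th cube, define
$$P_x=\eta p_l+\Big(\frac{1-\eta}2+z\Big)p_++\Big(\frac{1-\eta}2-z\Big)p_-,\qquad\eta=\frac{\Delta\chi_l(x)}8,\quad z=\frac{\delta\theta_l\chi_l(x)-\eta\,p_l\phi_0}{2\Delta}.$$
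Here $|z|\le\frac18$, so the last two weights exceed $\frac14$. We have $r_{\phi_0}=\delta\sum\theta_l\chi_l$ and $r_{\phi_\sigma}=a\sum\sigma_l\chi_l$.

Let $\mathsf E_\sigma$ average over independent signs with means $u_l=\delta\theta_l/a\in[-\frac18,\frac18]$. Then $\phi_\theta=\frac12(\phi_0-\mathsf E_\sigma\phi_\sigma)$ belongs to $\Phi$ and has zero regression under $\theta$. Put $W=\hat r_{\phi_\theta}$. By coherence,
$$\frac{\partial W}{\partial\theta_l}=-\frac\delta{2a}\mathsf E_\sigma(s_l\hat r_{\phi_\sigma}),\qquad s_l=\frac{\sigma_l}{1+\sigma_lu_l}.$$
Let $T=\sum s_l\chi_l$. Since $\mathsf E_\sigma s_l\sigma_l=1$ and $\mathsf E_\sigma s_l^2\le64/63$, we have $\mathsf E_\sigma(r_{\phi_\sigma},T)=a/2$ and $\mathsf E_\sigma\|T\|^2\le32/63$. Resolution and the Cauchy–Schwarz inequality then give $\mathsf E_\theta\mathsf E_\sigma(\hat r_{\phi_\sigma},T)\ge a/5$.

We finish by integrating by parts, as in the van Trees inequality (Gill and Levit, 1995). Give $\theta$ the prior density $\prod\cos^2(\pi\theta_l/2)$. Let $S_l$ be the derivative in $\theta_l$ of the log joint density of $\theta$ and the sample. The score of one observation is at most $\frac14(m/n)^{1/2}$ in modulus, and vanishes outside the $l$th cube. So $\mathsf ES_l^2\le\pi^2+\frac1{16}<10$. The prior vanishes on the boundary, and hence
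$$\mathsf E\Big(W,\sum_lS_l\chi_l\Big)=-\sum_l\mathsf E\Big(\frac{\partial W}{\partial\theta_l},\chi_l\Big)\ge\frac\delta{10}.$$
The left side is at most $(5R_0)^{1/2}$. Thus $R_0\ge\delta^2/500$. □

For the model (5), take a smooth $\xi$ supported inside $(0,1)$, with $|\xi|\le1$, $\int\xi=0$ and $w_0=\int\xi^2>0$. Put $\xi_k(y)=\xi(Ky-k+1)$ for $k\le K$. There is $c_0>0$, independent of $K$, such that:

- $1+\sum z_k\xi_k$ satisfies (5) when all $|z_k|\le c_0K^{-\beta}$;
- $\sum z_k\xi_k\in\Phi_t$ when all $|z_k|\le c_0K^{-t}$.

**Lemma 5** *Let $v=c_0K^{-t}$, $0<\lambda\le c_0K^{-\beta}$, $n\lambda^2\le(mK)^{1/2}$ and $a=v\lambda w_0$. If a coherent estimator resolves $\mathcal C(m,a)$ at size $v$, in the model (5) with $\Phi=\Phi_t$, then $R_0\ge w_0v^2m/(16n)$.*

*Proof:* We use a second moment calculation of the kind familiar in testing (Ingster and Suslina, 2003). For uniform sign vectors $\sigma$ and $\epsilon$, put
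$$\chi_\sigma=\sum\sigma_l\chi_l,\qquad\xi_\epsilon=\sum\epsilon_k\xi_k,\qquad f(y\mid x)=1+\lambda\chi_\sigma(x)\xi_\epsilon(y).$$
The summary $v\xi_\epsilon$ has regression $a\chi_\sigma$. So resolution gives $\mathsf E(\hat r_{v\xi_\epsilon},\chi_\sigma)\ge a/4$.

Let $\mathsf E_0$ refer to $f\equiv1$, and let $L_{\sigma\epsilon}$ be the likelihood ratio. Put $Z_{kl}=(\hat r_{v\xi_k},\chi_l)$ and $M_{kl}=\operatorname{ave}_{\sigma,\epsilon}\epsilon_k\sigma_lL_{\sigma\epsilon}$. By coherence,
$$a/4\le\mathsf E_0\sum_{k,l}Z_{kl}M_{kl}.\tag{17}$$
Under $f\equiv1$, each $v\xi_\epsilon$ has zero regression. Averaging over $\epsilon$ gives $\sum_k\mathsf E_0\|\hat r_{v\xi_k}\|^2\le R_0$. Hence $\sum\mathsf E_0Z_{kl}^2\le R_0/(2m)$ by Bessel's inequality.

Let $U$ and $V$ be independent sums of $m$ and $K$ random signs, and put $z=n\lambda^2w_0/\{2(mK)^{1/2}\}\le\frac12$. For odd $j$ we have $\mathsf EU^{j+1}\le j!!\,m^{(j+1)/2}$, likewise for $V$, and $(j!!)^2\le j\cdot j!$. Therefore
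$$\sum\mathsf E_0M_{kl}^2=\mathsf E\,UV\Big\{1+\frac{zUV}{n(mK)^{1/2}}\Big\}^n\le(mK)^{1/2}\sum_{j\ge1}jz^j\le2n\lambda^2w_0 .$$
The Cauchy–Schwarz inequality in (17) completes the proof. □

To connect these lemmas with (3), note that for $r\in\mathcal C(m,a)$,
$$\omega_s(r,v)\le Ca^2\{v^2m/(na^2)\}^{2s/(2s+d)} .$$
So there is $T=T(A,s,d)\ge1$ such that $A\omega_s(r,v)\le a^2/16$ when $a^2=Tv^2m/n$. An estimator satisfying (3) then either has $\rho>a^2/16$ or resolves $\mathcal C(m,a)$ at size $v$. It always has $\rho\ge R_0$. Hence, whenever this value of $a$ meets the conditions of Lemma 4 (with $v=1$) or of Lemma 5,
$$\rho\ge cv^2m/n.\tag{18}$$

### Proof of Theorem 2

Write $\pi_n=\pi_n(\Phi)$, and note that $\pi_n\ge c/n$.

For (a), use Theorem 1 with penalized least squares over the library of Lemma 1. The bound $\mathcal E(\phi)=C\mathcal R(r_\phi,1)$ is stable with an absolute $\Lambda$. The definition of $\pi_n$ gives $\mathrm{fat}(2\pi_n^{1/2})\le n\pi_n$. So Lemma 3 gives $H(\gamma)\le Cn\pi_n\log n$ at $\gamma=C\pi_n^{1/2}$. If this $\gamma$ is at least 1, the claim is trivial.

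For (c), take $\gamma=n^{-1/(2+\alpha)}$ and use the second part of Lemma 3. The matching lower bound is (b).

For (b), choose $\gamma$ with $\gamma^2\ge\pi_n/2$ and $\mathrm{fat}(\gamma)\ge n\pi_n/2$. On a finite shattered set, replacing the function $\phi_\sigma$ for signs $\sigma$ by $(\phi_\sigma-\phi_{-\sigma})/2$ makes all the levels zero. The convex hull of the resulting value vectors has support function at least $\gamma\sum|u_l|$ in direction $u$. It therefore contains the cube with half-side $\gamma$.

Apply Lemma 4 with $\mathcal P$ the set of all laws, using point masses at the shattered points. A summary taking both signs supplies $\phi_0$, $p_\pm$ and $\Delta$. Let $m$ be the largest $d$th power not exceeding $\Delta^2n\pi_n/(1152T)$. Then $3m\le\mathrm{fat}(\gamma)$ and $(Tm/n)^{1/2}\le\Delta\gamma/24$. So (18) gives $\rho\ge c\pi_n$. □

### Proof of Theorem 4 and Corollary 1

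The upper bounds follow from Theorem 3(b) and Lemma 1. In the two cases of Corollary 1, $\pi_n(t,\beta)\asymp n^{-2s^*/(2s^*+d)}$.

For the first term of (6), use Lemma 5 with $\lambda^2=Tm/(nw_0^2)$ and $K=\lceil T^2/w_0^4\rceil m$. Its conditions hold for $m\le cn^{1/(2\beta+1)}$. With the largest such $d$th power, (18) gives
$$\rho\ge cm^{1-2t}/n\asymp n^{-(2t+2\beta)/(2\beta+1)} .$$

For the second term, use Lemma 4 with $p_\pm=1\pm c_0\xi$ and $\phi_0=c_0\xi$. The remaining laws come from a construction in the manner of Kashin (1977). Let $K=192m$, and let $h_1,\dots,h_K$ be independent uniform sign vectors in $\mathbb R^{3m}$. For unit vectors $u$, Khintchine's inequality gives $\mathsf E|h_k\cdot u|\ge\frac12$. Symmetrization and contraction give
$$\mathsf E\sup_{|u|=1}\sum_k\big(\mathsf E|h_k\cdot u|-|h_k\cdot u|\big)\le2(3mK)^{1/2}=K/4 .$$
So some choice of the $h_k$ has $\sum_k|h_k\cdot u|\ge K/4$ for all unit $u$. For that choice, $\{\sum z_kh_k:|z_k|\le1\}$ contains the Euclidean ball of radius $K/4$.

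Put $p_l=1+c_0K^{-\beta}\sum_kh_{kl}\xi_k$ and $\phi=c_0K^{-t}\sum z_k\xi_k$. Then
$$(p_l\phi)_{l\le3m}=c_0^2w_0K^{-t-\beta-1}\sum_kz_kh_k .$$
These vectors include a cube with half-side $\gamma=cm^{-t-\beta-1/2}$. Thus Lemma 4 applies whenever
$$(m/n)^{1/2}\le a\le cm^{-t-\beta-1/2}.\tag{19}$$
With $a^2=Tm/n$, this permits $m\asymp n^{1/(2t+2\beta+2)}$, and (18) gives the second term of (6).

Finally, suppose an estimator is optimal at $s>s^*$, with MSE at most $An^{-2s/(2s+d)}$. Put $a^2=8An^{-2s/(2s+d)}$. Choose a $d$th power $m\asymp n^{d/(2s+d)}$, small enough that $m\le na^2$ and $\mathcal C(m,a)$ lies in the unit ball of $C^s$. The estimator resolves $\mathcal C(m,a)$ at size 1, and $a\asymp m^{-s/d}$.

If $s/d>t+\beta+\frac12$, then (19) holds for large $n$. If $t=0$ and $s/d>\beta$, then Lemma 5 applies for large $n$, with $\lambda=a/(c_0w_0)$ and $K=\lceil n^2\lambda^4/m\rceil\asymp m$. In either case $R_0\ge cm/n\asymp n^{-2s/(2s+d)}$. □

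## References

Alon, N., Ben-David, S., Cesa-Bianchi, N., and Haussler, D. (1997), Scale-sensitive dimensions, uniform convergence, and learnability, *J. ACM*, **44**, 615–631.

Barron, A.R. (1991), Complexity regularization with application to artificial neural networks, in *Nonparametric functional estimation and related topics*, pages 561–576. (Kluwer: Dordrecht).

Bertin, K., Lacour, C., and Rivoirard, V. (2016), Adaptive pointwise estimation of conditional density function, *Ann. Inst. H. Poincaré Probab. Statist.*, **52**, 939–980.

Bickel, P.J. and Ritov, Y. (2003), Nonparametric estimators which can be "plugged-in", *Ann. Statist.*, **31**, 1033–1053.

Bilodeau, B., Foster, D.J., and Roy, D.M. (2023), Minimax rates for conditional density estimation via empirical entropy, *Ann. Statist.*, **51**, 762–790.

Brown, L.D. and Purves, R. (1973), Measurable selections of extrema, *Ann. Statist.*, **1**, 902–912.

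Catoni, O. and Giulini, I. (2017), Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression, arXiv:1712.02747.

Chernov, A. and Vovk, V. (2009), Prediction with expert evaluators' advice, arXiv:0902.4127.

Efromovich, S. (2007), Conditional density estimation in a regression setting, *Ann. Statist.*, **35**, 2504–2535.

Fan, K. (1972), A minimax inequality and applications, in *Inequalities III*, pages 103–113. (Academic Press: New York).

Gill, R.D. and Levit, B.Y. (1995), Applications of the van Trees inequality: a Bayesian Cramér–Rao bound, *Bernoulli*, **1**, 59–79.

Gopalan, P., Kalai, A.T., Reingold, O., Sharan, V., and Wieder, U. (2022), Omnipredictors, *Innovations in Theoretical Computer Science*; arXiv:2109.05389.

Gopalan, P., Okoroafor, P., Raghavendra, P., Shetty, A., and Singhal, M. (2024), Omnipredictors for regression and the approximate rank of convex functions, arXiv:2401.14645.

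Hyndman, R.J., Bashtannyk, D.M., and Grunwald, G.K. (1996), Estimating and visualizing conditional densities, *J. Comput. Graph. Statist.*, **5**, 315–336.

Ingster, Yu.I. and Suslina, I.A. (2003), *Nonparametric goodness-of-fit testing under Gaussian models*, (Springer: New York).

Izbicki, R. and Lee, A.B. (2017), Converting high-dimensional regression to high-dimensional conditional density estimation, *Electron. J. Statist.*, **11**, 2800–2831.

Kashin, B.S. (1977), Diameters of some finite-dimensional sets and classes of smooth functions, *Izv. Akad. Nauk SSSR Ser. Mat.*, **41**, 334–351.

Kim, H., Gibbs, I., Mahoney, M.W., and Tibshirani, R.J. (2026), Online quantile omniprediction for proper losses, arXiv:2610.21342.

Kunkel, L., Trabs, M., and Gneiting, T. (2026), Minimax theory for distributional regression under a general class of multivariate scoring rules, arXiv:2612.00385.

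Mendelson, S. and Vershynin, R. (2003), Entropy and the combinatorial dimension, *Invent. Math.*, **152**, 37–55.

Rudelson, M. and Vershynin, R. (2006), Combinatorics of random processes and sections of convex bodies, *Ann. of Math.*, **164**, 603–648.

Vovk, V., Takemura, A., and Shafer, G. (2005), Defensive forecasting, in *Proceedings of the Tenth International Workshop on Artificial Intelligence and Statistics*, pages 365–372.
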